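\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\BL}{\mathrm{BB1}}
\newcommand{\BS}{\mathrm{BB2}}
\newcommand{\cl}{\underline{c}}
\newcommand{\cu}{\overline{c}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Accelerating Hedged Barzilai--Borwein Step Sizes to Nearly
Conjugate Gradient Speed with One Fixed Adaptor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Hedged Barzilai--Borwein Step Sizes with One Fixed Adaptor}
\institute{}
\maketitle

\begin{abstract}
The random hedge Barzilai--Borwein rule of Wang, Yang and Peng extrapolates the two Barzilai--Borwein (BB) step sizes and modulates the result by a predetermined adaptor. We ask whether an adaptor can improve the dependence on the condition number $\kappa$. We show that damped rules with bounded adaptors cannot, and neither can continuous rules with a fixed period. We then use the hedged step only as a cap on one fixed sequence. Suppose that the spectrum of a strongly convex quadratic lies in $r$ intervals with endpoint ratios $\kappa_1,\dots,\kappa_r$. The capped rule reduces the gradient by a factor $\eps$ within
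$(C\log 2\kappa)^{3r+7}\sqrt{\kappa_1\cdots\kappa_r}\,\log(2\kappa/\eps)$
steps, from every starting point and in every dimension. For fixed $r$ this matches the conjugate gradient method up to logarithmic factors. The rule is deterministic, is not told the intervals, and uses no momentum, line search or restart. The main tool is a dimension-free bound, polynomial in $\kappa$, on the transient growth of all step sequences below a BB cap. We extend the result to nonquadratic objectives, asymptotically, and to quadratic finite sums with SARAH or mS2GD as the inner solver.
\keywords{Barzilai--Borwein method \and iterative adaptors \and acceleration without momentum \and clustered spectra \and variance reduction}
\end{abstract}

\section{Introduction}
Consider the finite-sum problem and the iteration
\begin{equation}\label{problem}
\min_{w\in\mathbb R^d}P(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad w_{k+1}=w_k-\eta_kv_k,
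\end{equation}
where $P$ is $L$-smooth and $\mu$-strongly convex, $\kappa=L/\mu$, and $v_k$ is the gradient or an estimate of it. SVRG \cite{svrg}, mS2GD \cite{ms2gd} and SARAH \cite{sarah} supply good estimates but leave the step size to the user. The BB step sizes \cite{bb} remove this choice by reading it from the last secant pair. They were brought into variance reduction by Tan et al.\ \cite{tan}, and a subsampled version was used in SARAH by Yang et al.\ \cite{rbb}.

Wang, Yang and Peng \cite{wyp} aimed at acceleration as well as automatic tuning. Their rule, RHBB, extrapolates beyond the long BB step, and a predetermined \emph{adaptor} controls the extrapolation. It is faster than its predecessors in their experiments. This raises a question that is already present for quadratics with exact gradients. How fast can a gradient method be if it uses only the last secant pair and an adaptor fixed in advance?

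The known guarantees for BB itself are unaccelerated. Raydan \cite{raydan} proved convergence on quadratics, and Dai and Liao \cite{dailiao} proved an $R$-linear rate. Li and Sun \cite{lisun} obtained the factor $1-1/\kappa$, with a constant that depends on the individual eigenvalues, and showed that its order is tight. Yang and Yuan \cite{yangyuan} determined the sharp worst-case asymptotic rate. Li et al.\ \cite{ljh} showed that superlinear convergence fails on an open set in every dimension $d\ge4$. Convex combinations of the two BB steps were analyzed by Dai et al.\ \cite{family}.

Step sizes do accelerate when they are matched to the spectrum. Young's Chebyshev steps \cite{young} need $O(\sqrt\kappa\log(1/\eps))$ iterations. A known spectral gap allows further gains \cite{oymak,goujaud}, and other methods accumulate estimates of the extreme eigenvalues \cite{calvetti,zpb}. The conjugate gradient method (CG) exploits all gaps without being told where they are \cite{axelsson}, but it relies on momentum. We are not aware of a BB-type rule with a comparable guarantee.

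Our contributions are the following.
\begin{enumerate}
\item[1)] We show that every step sequence below $\cu<2$ times the long BB step increases the gradient norm by at most a power of $\kappa$ (Theorem~\ref{thm:stable}). This also gives BB and hedged BB the dimension-free complexity $O(\kappa\log(2\kappa/\eps))$.
\item[2)] We construct one adaptor that, capped by the hedged step, attains the CG rate up to logarithms on every spectrum with a bounded number of clusters (Theorem~\ref{thm:main}). This is our main result. It gives $\widetilde O(\sqrt\kappa)$ steps in the worst case, and polylogarithmically many when the clusters have bounded ratios.
\item[3)] We extend the rate to nonquadratic objectives (Theorem~\ref{thm:nonlinear}) and to quadratic finite sums (Corollary~\ref{cor:vr}).
\item[4)] We prove that bounded damped adaptors and periodic adaptors do not accelerate (Theorem~\ref{thm:barrier}), and that no Krylov method improves our bound by more than its logarithmic factors (Theorem~\ref{thm:krylov}).
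\end{enumerate}
We do not use the convergence theorems of \cite{wyp}. Their proofs insert an upper bound for the step size into descent terms, where a lower bound is needed.

\section{Common Assumptions and Inequalities}
Throughout, $\|\cdot\|$ is the Euclidean norm, $w_*$ is the minimizer and $g_k=\nabla P(w_k)$.

\smallskip\noindent
\textbf{Assumption 1 (Quadratic objective).} The Hessian of $P$ is a constant matrix $A$ with spectrum in $[\mu,L]$, where $\mu>0$.

\smallskip
We allow perturbations and analyze the recursion
\begin{equation}\label{rec}
g_{k+1}=(I-\eta_kA)g_k+e_k .
\end{equation}
With exact gradients $e_k=0$. Let $m_k=g_k^TAg_k/\|g_k\|^2$, with $m_k=\mu$ if $g_k=0$.

\smallskip\noindent
\textbf{Assumption 2 (Clusters).} The spectrum of $A$ lies in the union of $r$ intervals $[a_j,b_j]\subset(0,\infty)$. We write $K=\prod_{j=1}^r b_j/a_j$.

\smallskip
This is no restriction, since $r=1$ and $K=\kappa$ is always possible. Our bounds hold for all such covers at once.

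For $s=w_k-w_{k-1}$ and $y=g_k-g_{k-1}$, the two BB steps are $\BL_k=s^Ts/s^Ty$ and $\BS_k=s^Ty/y^Ty$. They satisfy $0<\BS_k\le\BL_k$. With exact gradients of a quadratic, $\BL_k=1/m_{k-1}$. The hedged step of \cite{wyp} has the form
\begin{equation}\label{hedge}
H_k=\theta\bigl(\alpha_k\BL_k+(1-\alpha_k)\BS_k\bigr),\qquad 1\le\alpha_k\le\hat\alpha,
\end{equation}
where $\theta$ is a damping factor and the weights $\alpha_k$ come from the adaptor. Hence
\begin{equation}\label{sandwich}
\theta\,\BL_k\le H_k\le\theta\hat\alpha\,\BL_k .
\end{equation}
We use nothing else about $H_k$.

\smallskip\noindent
\textbf{Assumption 3 (Cap).} There are constants $0<\cl\le1\le\cu<2$ such that $\cl/m_{k-1}\le H_k\le\cu/m_{k-1}$ for all $k\ge1$.

\smallskip
This covers the long BB step, and it covers \eqref{hedge} when $\theta\hat\alpha<2$. In RHBB and its importance-sampled version RHBB+, the two quotients in \eqref{hedge} come from two batches of convex components. If the long quotient of each batch has relative error at most $1/(4\hat\alpha)$, then \eqref{sandwich} holds with the constants $\theta/2$ and $5\theta\hat\alpha/4$. Below, $C$ denotes constants that depend only on $\cl$ and $\cu$.

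\section{Motivation}
\subsection{The Hedge as a Cap}
The two sides of \eqref{sandwich} play different roles. The upper bound gives safety. A component of the gradient can grow only when the previous Rayleigh quotient was well below its eigenvalue, and the component was then controlled by those with smaller eigenvalues. This observation underlies the induction over eigenvalues in \cite{raydan,dailiao,lisun}. We make it uniform in the dimension.

The lower bound is what prevents acceleration. Once the components with large eigenvalues become small, it forces a longer step, which excites them again. A very long step is useful only after they have been suppressed much further. We therefore drop the lower bound and take the smaller of $H_k$ and a predetermined proposal.

\subsection{One Adaptor for All Spectra}
For known clusters, we space the reciprocals of the proposals according to a mixture of arcsine laws. We interleave them in a low-discrepancy order, in the spirit of \cite{lebedev,pz}. We treat the spectrum from the top down, so that the cap does not interfere before the gradient is already small.

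For unknown clusters, we concatenate the proposals for all possible locations. This is Levin's universal search \cite{levin}. Such a search normally tests each trial and discards the failures. Here nothing is tested or discarded: the cap limits the combined damage of any number of consecutive wrong trials to a single factor polynomial in $\kappa$.

\section{Algorithms}
Let $\Gamma=4/\cl$, and let $p$ be the exponent of Theorem~\ref{thm:stable} below. The adaptor is built in three steps.

\paragraph{Patterns.}
For an integer $\ell\ge1$, a \emph{pattern} is a nonempty set $D\subseteq\{-\ell,\dots,\ell\}$. Write $E_D=\bigcup_{i\in D}[2^i,2^{i+1})$ as a union of $r(D)$ maximal intervals $[a'_j,b'_j)$, in increasing order. Put
\[
\gamma_j=\frac1\Gamma\sqrt{a'_j/b'_j},\qquad \nu_{r(D)}=1,\qquad \nu_{j-1}=\frac{\gamma_j\nu_j}{8\ell}.
\]
Let $\sigma_D$ be the mixture of the arcsine laws on $[\Gamma a'_j,\Gamma b'_j]$ with weights proportional to $\nu_j$. Its quantile function is $Q_D(u)=\inf\{z:\sigma_D((0,z])>u\}$.

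\paragraph{Sweeps.}
Set $G=(8\ell\Gamma)^{-r(D)}2^{-|D|/2}$ and $V=2\ell+4\log(4/G)$. Let $S=2^s$, where $s$ is the least positive integer with
\begin{equation}\label{S}
(2^s-1)G\ge4sV+(p+1)\ell+4 .
\end{equation}
Let $u_0,u_1,\ldots=0,\frac12,\frac14,\frac34,\frac18,\ldots$ be the van der Corput sequence, obtained by reversing binary digits. For $i\in D$ put $D_i=\{i'\in D:i'\ge i\}$. \emph{Stage $i$} is the list $1/Q_{D_i}(u_t)$, $0\le t<S$. The \emph{sweep} of $(\ell,D)$ consists of its stages in decreasing order of $i$. Its length is $T_D=|D|S$.

\paragraph{Blocks.}
For $j\ge0$, \emph{block} $(\ell,D,j)$ repeats the sweep $2^j$ times. Its \emph{price} is $2^jX_D$, where $X_D=(2\ell+2)^{2r(D)+2}T_D$. The adaptor $h_1,h_2,\dots$ lists all blocks in order of price, with ties broken lexicographically. It depends only on $\cl$ and $\cu$.

\medskip\noindent
\fbox{\parbox{0.96\textwidth}{
\textbf{Algorithm 1: Capped hedge BB (CHBB)}\\[2pt]
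\textbf{Input:} $w_0$ and a first step $\eta_0\in[1/L,1/\mu]$.\\
Set $w_1=w_0-\eta_0g_0$. For $k=1,2,\dots$, while $g_k\ne0$, compute $H_k$ and set
\[
\eta_k=\min\{\eta_0h_k,\;H_k\},\qquad w_{k+1}=w_k-\eta_kg_k .
\]}}

\begin{remark}
The BB step of any trial pair is an admissible $\eta_0$, so neither $L$ nor $\mu$ is needed. The method keeps only $\eta_0$, the counter $k$ and the last secant pair.
\end{remark}

\section{Convergence Analysis}
\subsection{Step Sizes below the Cap}
We begin with a bound that holds for any proposals.

\begin{theorem}\label{thm:stable}
Suppose that Assumption 1 and \eqref{rec} hold. Let $1\le\cu<2$, $\rho=(2/\cu)^{1/3}$ and $2/\rho-1\le\omega\le1$. Suppose that $0\le\eta_0\le2/\mu$ and
\[
(1-\omega)/\mu\le\eta_k\le\cu/m_{k-1}\qquad(k\ge1).
\]
Then, with an exponent $p$ that depends only on $\cu$,
\[
\|g_k\|\le6\kappa^p\Bigl(\omega^k\|g_0\|+\sum_{t<k}\omega^{k-1-t}\|e_t\|\Bigr)\qquad(k\ge0).
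\]
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

For $\omega=1$ the steps may be any nonnegative numbers below the cap. All such steps are at most $2/\mu$, so the theorem can be applied from any starting time. For the steps $\eta_k=H_k$ we may take $\omega=\max\{1-\cl/\kappa,\,2/\rho-1\}$.

\begin{corollary}\label{cor:plain}
Under Assumptions 1 and 3, with exact gradients and $0<\eta_0\le2/\mu$, the steps $\eta_k=H_k$ give $\|g_k\|\le\eps\|g_0\|$ for all $k\ge C\kappa\log(2\kappa/\eps)$.
\end{corollary}

\subsection{CHBB on Quadratics}
From now on $\ell=\lceil\log_2(2\kappa)\rceil$. Replacing $A$ by $\eta_0A$, we may take $\eta_0=1$. The spectrum then lies in $[2^{-\ell},2^\ell]$. The first lemma describes one stage without the cap.

\begin{lemma}\label{lem:stage}
Let $i\in D$ and $\lambda\in E_{D_i}$. Any $N$ consecutive proposals $h$ of stage $i$ satisfy $\prod|1-h\lambda|\le\exp(-NG+2sV)$.
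\end{lemma}
\begin{proof}See Appendix B.\end{proof}

Next, a sweep with the right pattern contracts whether or not the cap intervenes.

\begin{lemma}\label{lem:sweep}
Suppose that Assumptions 1 and 3 and \eqref{rec} hold, that $\eta_k=\min\{h_k,H_k\}$, and that the spectrum lies in $E_D$. If steps $k_0,\dots,k_1-1$ form a sweep of $(\ell,D)$, then
\[
\|g_{k_1}\|\le\tfrac14\|g_{k_0}\|+e^{C\ell^4}\sum_{k_0\le t<k_1}\|e_t\| .
\]
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

Combining Lemma~\ref{lem:sweep} with Theorem~\ref{thm:stable} gives the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1--3 hold, and let $0<\eps<1$. From every starting point, CHBB satisfies $\|g_k\|\le\eps\|g_0\|$ for all
\[
k\ge(C\ell)^{3r+7}\sqrt K\,\log(2\kappa/\eps).
\]
Under the perturbed recursion \eqref{rec}, the same holds with $e^{C\ell^4}\sum_{t<k}\|e_t\|$ added to the bound on $\|g_k\|$.
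\end{theorem}
\begin{proof}See Appendix D.\end{proof}

With $r=1$ the complexity is $\widetilde O(\sqrt\kappa)$. If all but a bounded number of the eigenvalues lie in an interval of ratio $\kappa_0$, it is $\widetilde O(\sqrt{\kappa_0})$, wherever the outliers are. In a fixed dimension it is polylogarithmic in $\kappa$.

\subsection{Nonquadratic Objectives}
BB can cycle on a strongly convex function. Burdakov et al.\ \cite{burdakov} prevent this by limiting the length of each move. We use their device with the vanishing radius $\Delta_k=\Delta/(k\log2k)$, for any $\Delta>0$.

\begin{theorem}\label{thm:nonlinear}
Let $P$ be $L$-smooth and $\mu$-strongly convex with a Lipschitz Hessian, and let $A=\nabla^2P(w_*)$ satisfy Assumption 2. Suppose that $H_k/\BL_k$ stays in a compact subset of $(\cl,\cu)$. Run CHBB with $\eta_k=\min\{\eta_0h_k,\,H_k,\,\Delta_k/\|g_k\|\}$. Then, from every starting point,
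\[
\limsup_{k\to\infty}\|g_k\|^{1/k}\le\exp\Bigl(-\frac1{(C\ell)^{3r+7}\sqrt K}\Bigr).
\]
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

This applies to the regularized logistic regression problems tested in \cite{wyp}.

\subsection{SARAH-CHBB and mS2GD-CHBB}
Let each $f_i$ be a convex $L_{\max}$-smooth quadratic. Put $\bar\kappa=L_{\max}/\mu$ and $\tau=n/L_{\max}$. As in Catalyst \cite{catalyst}, we pass to the Moreau envelope
\[
P_\tau(w)=\min_x\bigl\{P(x)+\|x-w\|^2/(2\tau)\bigr\},
\]
which has the same minimizer. Let $x$ be the result of running SARAH or mS2GD from $w$ on this inner problem, and put $v(w)=(w-x)/\tau$. We run CHBB on $P_\tau$ with $\eta_0=\tau$, $\cl=1/2$, $\cu=3/2$, the directions $v_k=v(w_k)$, and the caps
\[
H_{k+1}=\frac{\tau\|v_k\|^2}{v_k^T\bigl(v_k-v(w_k-\tau v_k)\bigr)} .
\]
The inner solver needs $L_{\max}$. It needs $\mu$ only through a constant-factor upper estimate of $\log2\bar\kappa$, which sets its accuracy.

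\begin{corollary}\label{cor:vr}
Suppose that the eigenvalues of $A$ below $L_{\max}/n$ lie in $r\ge0$ intervals whose ratios have product $K$. With probability at least $1-\delta$, this method reaches $\|w_k-w_*\|\le\eps\|w_0-w_*\|$ within
\[
n\sqrt K\,(C\log2\bar\kappa)^{3r+14}\log^2\frac{2n\bar\kappa}{\eps\delta}
\]
component gradient evaluations.
\end{corollary}
\begin{proof}See Appendix F.\end{proof}

One interval gives $\widetilde O(n+\sqrt{n\bar\kappa})$, the rate that \cite{catalyst} obtains with momentum. If the small eigenvalues form a bounded number of clusters of bounded ratio, polylogarithmically many passes over the data suffice.

\section{Worst-Case Instances}
We first show that simpler adaptors cannot give Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:barrier}
Let $\kappa>1$ and $\eta_k=\Psi_k(\BL_k,\BS_k)$ for $k\ge1$, where each $\Psi_k$ is positive and continuous on $\{1/L\le\BS\le\BL\le1/\mu\}$. In each case below there are a quadratic satisfying Assumption 1, a starting point and a first step for which the stated bound holds with exact gradients.
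\begin{enumerate}
\item[(a)] Suppose that $0<c_-\le\Psi_k/\BL\le c_+<1$, and that $\kappa$ is large in terms of $c_\pm$. Then, in dimension two and for all $k$,
\[
\|g_k\|\ge\sqrt{1-c_+}\,\Bigl(1-\frac U\kappa\Bigr)^k\|g_0\|,\qquad U=\frac{8c_+}{c_-(1-c_+)} .
\]
\item[(b)] Suppose that $\Psi_{k+T}=\Psi_k$. Then, in dimension $T+1$ and for all multiples $k$ of $T$,
\[
\|g_k\|\ge\exp\bigl(-2Tk/(\kappa-1)\bigr)\|g_0\| .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix G.\end{proof}

Part (a) applies to \eqref{hedge} with any adaptor when $\theta\hat\alpha<1$. The main experiments of \cite{wyp}, which use $\theta=1/40$, are in this range. So Corollary~\ref{cor:plain} is tight for that rule up to the logarithm, on instances where CHBB needs polylogarithmically many steps. Part (b) covers constant weights of any size. It also shows that a periodic rule needs period $\Omega(\sqrt\kappa)$ to reach the Chebyshev rate.

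The last theorem is the benchmark for Theorem~\ref{thm:main}. It follows from classical potential theory, and we include a proof for completeness.

\begin{theorem}\label{thm:krylov}
Let the intervals of Assumption 2 be disjoint and of positive length. For every $N$ there are a matrix with spectrum in their union and a starting point such that every $w\in w_0+\mathrm{span}\{g_0,\dots,A^{N-1}g_0\}$ satisfies
\[
\|\nabla P(w)\|\ge\Bigl(\frac{\sqrt K-1}{\sqrt K+1}\Bigr)^N\|g_0\| .
\]
\end{theorem}
\begin{proof}See Appendix H.\end{proof}

Thus CG itself needs at least $\frac12(\sqrt K-1)\log(1/\eps)$ steps on this class.

\section{Conclusion}
A predetermined adaptor can bring hedged BB step sizes to the speed of CG, up to logarithms, on every spectrum with a bounded number of clusters. Our adaptor is aperiodic and shortens the step by unbounded factors, while the hedged step acts only as a cap.

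The results have limits. The logarithmic factors are large, we report no experiments, and we do not claim that CHBB is practical. The nonquadratic rate is asymptotic. Corollary~\ref{cor:vr} adds a proximal term, so it does not cover the unmodified stochastic loops of \cite{wyp}. We also do not know whether predetermined, unbounded and aperiodic weights $\alpha_k$ in \eqref{hedge} can accelerate by themselves.

\begin{thebibliography}{99}
\bibitem{axelsson} O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.} 48, 1986.
\bibitem{bb} J. Barzilai, J. M. Borwein. Two-point step size gradient methods. \emph{IMA J. Numer. Anal.} 8, 1988.
\bibitem{burdakov} O. Burdakov, Y.-H. Dai, N. Huang. Stabilized Barzilai--Borwein method. \emph{J. Comput. Math.} 37, 2019.
\bibitem{calvetti} D. Calvetti, L. Reichel. Adaptive Richardson iteration based on Leja points. \emph{J. Comput. Appl. Math.} 71, 1996.
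\bibitem{family} Y.-H. Dai, Y. Huang, X.-W. Liu. A family of spectral gradient methods for optimization. \emph{Comput. Optim. Appl.} 74, 2019.
\bibitem{dailiao} Y.-H. Dai, L.-Z. Liao. $R$-linear convergence of the Barzilai and Borwein gradient method. \emph{IMA J. Numer. Anal.} 22, 2002.
\bibitem{goujaud} B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, F. Pedregosa. Super-acceleration with cyclical step-sizes. \emph{AISTATS}, 2022.
\bibitem{hofbauer} J. Hofbauer, K. Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.
\bibitem{svrg} R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.
\bibitem{ms2gd} J. Kone\v{c}n\'y, J. Liu, P. Richt\'arik, M. Tak\'a\v{c}. Mini-batch semi-stochastic gradient descent in the proximal setting. \emph{IEEE J. Sel. Top. Signal Process.} 10, 2016.
\bibitem{lebedev} V. I. Lebedev, S. A. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. \emph{USSR Comput. Math. Math. Phys.} 11, 1971.
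\bibitem{levin} L. A. Levin. Universal sequential search problems. \emph{Probl. Inf. Transm.} 9, 1973.
\bibitem{ljh} D. Li, X. Jiang, M. Hong. Barzilai--Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579, 2026.
\bibitem{lisun} D. Li, R. Sun. On a faster $R$-linear convergence rate of the Barzilai--Borwein method. arXiv preprint, 2021.
\bibitem{catalyst} H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. \emph{NIPS}, 2015.
\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, M. Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem{oymak} S. Oymak. Provable super-convergence with a large cyclical learning rate. \emph{IEEE Signal Process. Lett.} 28, 2021.
\bibitem{pommerenke} Ch. Pommerenke. \"Uber die analytische Kapazit\"at. \emph{Arch. Math.} 11, 1960.
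\bibitem{pz} L. Pronzato, A. Zhigljavsky. Gradient algorithms for quadratic optimization with fast convergence rates. \emph{Comput. Optim. Appl.} 50, 2011.
\bibitem{raydan} M. Raydan. On the Barzilai and Borwein choice of steplength for the gradient method. \emph{IMA J. Numer. Anal.} 13, 1993.
\bibitem{tan} C. Tan, S. Ma, Y.-H. Dai, Y. Qian. Barzilai--Borwein step size for stochastic gradient descent. \emph{NIPS}, 2016.
\bibitem{wyp} J. Wang, Y. Yang, Z. Peng. Accelerating stochastic recursive and semi-stochastic gradient methods with adaptive Barzilai--Borwein step sizes. arXiv:2307.13930, 2023.
\bibitem{yangyuan} S. Yang, Y.-X. Yuan. The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839, 2026.
\bibitem{rbb} Z. Yang, Z. Chen, C. Wang. Accelerating mini-batch SARAH by step size rules. arXiv:1906.08496, 2019.
\bibitem{young} D. Young. On Richardson's method for solving linear systems with positive definite matrices. \emph{J. Math. Phys.} 32, 1953.
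\bibitem{zpb} A. Zhigljavsky, L. Pronzato, E. Bukina. An asymptotically optimal gradient algorithm for quadratic optimization with low computational cost. \emph{Optim. Lett.} 7, 2013.
\end{thebibliography}

\appendix
\section*{Appendix}

\subsection*{A. Proof of Theorem \ref{thm:stable}}
Put $\tilde g_k=\omega^{-k}g_k$ and $\tilde e_k=\omega^{-k-1}e_k$, so that
$\tilde g_{k+1}=\omega^{-1}(I-\eta_kA)\tilde g_k+\tilde e_k$. Note that $\omega>1/2$. Define $a$ and $q>4a$ by
\[
\rho^{a-1}=4,\qquad \rho^{q-4a}=\sqrt{2/(\rho-1)} .
\]
For $i\ge0$ with $\rho^i\le\kappa$, let $N_i(k)$ be the norm of the spectral projection of $\tilde g_k$ on the band $[\mu\rho^i,\mu\rho^{i+1})$. We prove by induction on $k$ that, for all $i$,
\begin{equation}\label{claim}
N_i(k)\le\rho^{iq}M_k,\qquad M_k=\max\{\|\tilde g_0\|,\|\tilde g_1\|\}+\sum_{1\le t<k}\|\tilde e_t\| .
\end{equation}
This is clear for $k=0,1$. Assume it up to time $k\ge1$. Fix $i$ and put $x_t=\mu\rho^i/m_t$, so that $x_t\le\rho^i$.

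\emph{Growth in one step.} For $t\ge1$, let $\beta_t$ be the larger of $1$ and the supremum of $|1-\eta_t\lambda|/\omega$ over band $i$. On this band,
$1-\omega\le\eta_t\lambda\le\cu\rho x_{t-1}=2x_{t-1}/\rho^2$.
Since $2/\rho\le1+\omega$, we obtain
\begin{equation}\label{beta}
\beta_t=1\ \text{ if }x_{t-1}\le\rho,\qquad
\beta_t\le4x_{t-1}\le x_{t-1}^a\ \text{ if }x_{t-1}>\rho .
\end{equation}

\emph{A large $x_l$ forces a small band.} Let $l\le k$ and $x_l>\rho$. In the identity $\tilde g_l^T(A-m_lI)\tilde g_l=0$, band $i$ contributes at least $m_l(x_l-1)N_i(l)^2$. The negative terms come from eigenvalues below $m_l$. By \eqref{claim} and $\rho^{2q}\ge2$,
\[
(x_l-1)N_i(l)^2\le\sum_{i':\,\mu\rho^{i'}<m_l}N_{i'}(l)^2\le2(\rho^i/x_l)^{2q}M_l^2 .
\]
The choice of $q$ then gives
\begin{equation}\label{small}
N_i(l)\le x_l^{-4a}\rho^{iq}M_l .
\end{equation}

\emph{The induction step.} If $x_{k-1}\le\rho$, then $N_i(k+1)\le N_i(k)+\|\tilde e_k\|$, and \eqref{claim} follows. Otherwise let $l\in\{0,\dots,k-1\}$ be the least index such that $x_{t-1}>x_t^2$ for all $l<t\le k-1$. Then $x_t>\rho$ for $l\le t\le k-1$, and
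\[
\prod_{t=l}^{k-1}x_t\le x_l^{1+1/2+1/4+\cdots}=x_l^2 .
\]
By \eqref{beta}, $\beta_{l+1}\cdots\beta_k\le x_l^{2a}$.

If $l\ge1$, minimality gives $x_{l-1}\le x_l^2$, so $\beta_l\le x_l^{2a}$. By \eqref{small} and $x_l\le\rho^i$,
\[
N_i(k+1)\le x_l^{4a}\Bigl(N_i(l)+\sum_{t=l}^k\|\tilde e_t\|\Bigr)\le\rho^{iq}M_{k+1}.
\]
If $l=0$, then $N_i(k+1)\le x_0^{2a}\bigl(N_i(1)+\sum_{t=1}^k\|\tilde e_t\|\bigr)\le\rho^{iq}M_{k+1}$. This proves \eqref{claim}.

Summing squares over the bands gives $\|\tilde g_k\|\le\sqrt2\,\kappa^qM_k$. Finally $\|\tilde g_1\|\le4\kappa\|g_0\|+\|\tilde e_0\|$, so the theorem holds with $p=q+1$. \qed

\subsection*{B. Proof of Lemma \ref{lem:stage}}
\emph{The potential.} Let $z$ have the arcsine law on $[x,y]\subset(0,\infty)$. We use the classical identities
\[
\mathbb E\frac1z=\frac1{\sqrt{xy}},\qquad
\mathbb E\log\Bigl|1-\frac\lambda z\Bigr|=\log\frac{\sqrt y-\sqrt x}{\sqrt y+\sqrt x}\le-2\sqrt{\frac xy}\quad(x\le\lambda\le y).
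\]
Let $a'_j,b'_j,\gamma_j,\nu_j$ now refer to the pattern $D_i$. Let $U_j(\lambda)$ be the mean of $\log|1-\lambda/z|$ under the $j$-th law of the mixture. For $0\le\lambda\le\Gamma a'_j$, the inequality $\log(1-t)\le-t$ gives $U_j(\lambda)\le-\lambda/(\Gamma\sqrt{a'_jb'_j})$. Together with the second identity, this shows that $U_j\le0$ on $[0,a'_j]$ and $U_j\le-\gamma_j$ on $[a'_j,b'_j]$. Moreover $\log|1-\lambda/z|\le2\ell$ always, because $\lambda\le2^{\ell+1}$ and $z\ge2^{2-\ell}$.

We have $\sum_{j'}\nu_{j'}\le2$ and $\sum_{j'<j}\nu_{j'}\le\gamma_j\nu_j/(4\ell)$. For $\lambda\in[a'_j,b'_j)$ it follows that
\[
\int\log|1-\lambda/z|\,d\sigma_{D_i}(z)\le-\frac{\gamma_j\nu_j}4\le-\frac{\gamma_1\nu_1}4\le-2G .
\]
The last step uses $\gamma_1\nu_1=8\ell(8\ell\Gamma)^{-r(D_i)}2^{-|D_i|/2}$, together with $r(D_i)\le r(D)$ and $|D_i|\le|D|$.

\emph{Truncation.} Let $\zeta=(G/4)^2$ and $\phi(z)=\log\max\{|1-\lambda/z|,\zeta\}$. An arcsine law gives mass at most $\sqrt x$ to an interval whose length is $x$ times that of its support. Since $b'_j\ge2a'_j$, the set $\{z:|1-\lambda/z|\le t\}$ therefore has mass at most $2\sqrt t$. So truncation increases the integral by at most $\int_0^\zeta2\sqrt t\,dt/t=G$, and $\int\phi\,d\sigma_{D_i}\le-G$. The function $\phi$ first decreases and then increases. Hence $\phi\circ Q_{D_i}$ has total variation at most $2\ell+2\log(1/\zeta)=V$.

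\emph{Discretization.} For an aligned range $j2^b\le t<(j+1)2^b$, exactly one point $u_t$ lies in each half-open dyadic interval of length $2^{-b}$. The sum of $\phi(Q_{D_i}(u_t))$ over such a range is thus at most $-2^bG+V$. Any set of consecutive indices in $[0,2^s)$ is a disjoint union of at most $2s$ aligned ranges. Adding the bounds proves the lemma. \qed

\subsection*{C. Proof of Lemma \ref{lem:sweep}}
Put $\vartheta=\exp(-(S-1)G+4sV)$. By \eqref{S} and $\kappa\le2^\ell$, we have $6\kappa^p2^\ell\vartheta\le1/4$.

Consider an eigenvalue $\lambda\in[2^i,2^{i+1})$. The proposals of stage $i'$ are at most $1/(\Gamma2^{i'})$. So in a stage $i'>i$, every factor $|1-h\lambda|$ is at most $1$. In a stage $i'\le i$, Lemma~\ref{lem:stage} applies, and a complete stage has product at most $1$. Consequently:
\begin{itemize}
\item any run of consecutive proposals of the sweep has product at most $e^{4sV}$;
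\item any initial run that contains the first $S-1$ proposals of stage $i$ has product at most $\vartheta$.
\end{itemize}
Let $R=\vartheta\|g_{k_0}\|+e^{4sV}\sum_{k_0\le t<k_1}\|e_t\|$. If all proposals are accepted, then $\|g_{k_1}\|\le R$.

Otherwise let $k$ be the first step of the sweep with $H_k<h_k$, and suppose that it belongs to stage $i$. Then $\cl/m_{k-1}<1/(\Gamma2^i)$, that is, $m_{k-1}>2^{i+2}$. This is impossible for $i=\max D$, so stage $i$ is not the first. The steps that lead from $g_{k_0}$ to $g_{k-1}$ were all accepted, and they include the first $S-1$ steps of every earlier stage. Hence the projection of $g_{k-1}$ on the eigenvalues $\lambda\ge2^{i+1}$ has norm at most $R$. Therefore
\[
2^{i+2}\|g_{k-1}\|^2\le g_{k-1}^TAg_{k-1}\le2^{i+1}\|g_{k-1}\|^2+2^\ell R^2,
\]
and $\|g_{k-1}\|\le2^\ell R$. We apply Theorem~\ref{thm:stable} from time $k-1$ with $\omega=1$. In both cases,
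\[
\|g_{k_1}\|\le\tfrac14\|g_{k_0}\|+12\kappa^p2^\ell e^{4sV}\sum_{k_0\le t<k_1}\|e_t\| .
\]
It remains to bound the constants. Since $r(D)\le\ell+1$ and $|D|\le2\ell+1$, we have $V\le C\ell^2$. Since $V\ge2\ell+4\log(1/G)$, the minimality in \eqref{S} gives
\begin{equation}\label{Sbound}
S\le CV^2/G\le C\ell^4/G,\qquad sV\le C\ell^4 .
\end{equation}
This completes the proof. \qed

\subsection*{D. Proof of Theorem \ref{thm:main}}
For a given $\ell'$, there are $\binom{2\ell'+2}{2r'}\le(2\ell'+2)^{2r'}/(2r')!$ patterns with $r'$ maximal intervals. The blocks of price at most $X$ therefore have total length at most
\[
\sum_{\ell'\ge1}\sum_{r'\ge1}\frac{2X}{(2\ell'+2)^2\,(2r')!}\le\frac X2 .
\]
So the adaptor is well defined, and block $(\ell,D,j)$ has ended by time $2^jX_D$.

Let $D$ consist of all $i$ with $|i|\le\ell$ for which $[2^i,2^{i+1})$ meets one of the rescaled intervals of Assumption 2. Then $E_D$ contains the spectrum, $r(D)\le r$ and $2^{|D|}\le4^rK$. By \eqref{Sbound},
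\begin{equation}\label{price}
X_D\le(C\ell)^{3r+7}\sqrt K .
\end{equation}
Take the least $j$ with $4^{2^j}\ge36\kappa^{2p}/\eps$, so that $2^j\le C\log(2\kappa/\eps)$. Apply Theorem~\ref{thm:stable} with $\omega=1$ before block $(\ell,D,j)$ and after it, and Lemma~\ref{lem:sweep} to each of its sweeps. For $k\ge2^jX_D$ we get
\[
\|g_k\|\le(6\kappa^p)^2\,4^{-2^j}\|g_0\|+e^{C\ell^4}\sum_{t<k}\|e_t\| .
\]
The first term is at most $\eps\|g_0\|$. \qed

\subsection*{E. Proof of Theorem \ref{thm:nonlinear}}
Here the constants $c_i$ and those implied by $O(\cdot)$ may depend on the problem. We may assume that no $g_k$ vanishes. Since $\eta_k\le2/\mu$, the segment $[w_k,w_{k+1}]$ lies within $3\|g_k\|/\mu$ of $w_*$. So \eqref{rec} holds with $\|e_k\|=O(\|g_k\|^2)$, and $1/\BL_{k+1}=m_k+O(\|g_k\|)$. In particular Assumption 3 holds while the gradients are small. Induction with Theorem~\ref{thm:stable} gives the following.

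\smallskip
$(*)$ If $k'>k$ and $(k'-k)\|g_k\|$ is small enough, then $\|g_t\|\le12\kappa^p\omega^{t-k}\|g_k\|$ for $k\le t\le k'$. Here $\omega=1$ is always allowed. If the steps in this range are bounded below by a positive constant, so is a constant $\omega<1$.

\smallskip
Take $D$ as in Appendix D, and write $B_j$ for block $(\ell,D,j)$. Call the steps of these blocks \emph{good}. Block $B_j$ has $2^jT_D$ steps and ends by time $2^jX_D$. Hence the sum of $\Delta_k$ over the good steps diverges. Let $c_1\in(0,1/L]$ be a lower bound for all caps $H_k$ and all good proposals.

Suppose that $\|g_k\|>\Delta_k/c_1$ for all large $k$. Then $\eta_k\le1/L$, so $\|w_{k+1}-w_*\|\le(1-\mu\eta_k)\|w_k-w_*\|$. At a good step $\eta_k=\Delta_k/\|g_k\|$, and the distance falls by at least $\Delta_k/\kappa$. This contradicts the divergence of the sum. So there are arbitrarily large $k_0$ with $\|g_{k_0}\|\le\Delta_{k_0}/c_1$.

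Fix such a $k_0$, and let $B_{j_0}$ be the first good block with at least $2k_0$ steps. It ends by time $O(k_0)$, and $k_0\Delta_{k_0}\to0$. By $(*)$, $\|g_t\|=O(\Delta_t)$ from time $k_0$ to the end of $B_{j_0}$. The last $k_0$ steps of $B_{j_0}$ are therefore bounded below by a constant independent of $k_0$. Write $\eps_j$ for the gradient norm at the end of $B_j$. Using $(*)$ with $\omega<1$, we get $\eps_{j_0}\le\exp(-c_22^{j_0})$ when $k_0$ is large.

Now suppose that $j\ge j_0$ and $\eps_j\le4^{-j}$, which holds for $j=j_0$ when $k_0$ is large. By $(*)$, the gradient norms stay below $12\kappa^p\eps_j$ until $B_{j+1}$ ends. During this time $\Delta_k/\|g_k\|>2/\mu$, so the radius is inactive. The perturbation term in Lemma~\ref{lem:sweep} is quadratic in the gradient norm, so each sweep of $B_{j+1}$ at least halves that norm. Thus
\[
\eps_{j+1}\le12\kappa^p\,2^{-2^{j+1}}\eps_j\le2^{-2^{j+1}},
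\]
and the argument repeats. For large $k$, take the largest $j$ with $2^jX_D\le k$. Then $\|g_k\|\le12\kappa^p2^{-2^j}\le12\kappa^p2^{-k/(2X_D)}$, and \eqref{price} finishes the proof. \qed

\subsection*{F. Proof of Corollary \ref{cor:vr}}
The Hessian $A_\tau$ of $P_\tau$ has the eigenvalues $\lambda/(1+\tau\lambda)$. They lie in $[1/(2\bar\kappa\tau),1/\tau]$, so $\eta_0=\tau$ is admissible with $\kappa=2\bar\kappa$. The map $\lambda\mapsto\lambda/(1+\tau\lambda)$ does not increase ratios, and it sends $[1/\tau,\infty)$ into $[1/(2\tau),1/\tau]$. So $A_\tau$ satisfies Assumption 2 with $r+1$ intervals and product at most $2K$. It also satisfies it with one interval. Let $N$ be the smaller of the two iteration bounds that Theorem~\ref{thm:main} gives for the accuracy $\eps'=\eps/(4\bar\kappa)$. Then $\log N=O(\ell+\log(1/\eps))$.

We use the following guarantee from \cite{ms2gd,sarah}. On a strongly convex average of $n$ smooth convex functions with condition number $\kappa'$, both solvers reduce the expected squared distance to the minimizer by a factor $\zeta$ with $O((n+\kappa')\log(2\kappa'/\zeta))$ evaluations. Our inner problems have $\kappa'\le n+1$. By Markov's inequality, $O(n\log(nN/(\xi\delta)))$ evaluations per call ensure
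\[
\|v(w)-\nabla P_\tau(w)\|\le\xi\|\nabla P_\tau(w)\|
\]
in all of the first $2N$ calls, with probability at least $1-\delta$.

Work on this event, with $g_k=\nabla P_\tau(w_k)$. The denominator of $H_{k+1}$ is
\[
\tau g_k^TA_\tau g_k+O(\xi)\|g_k\|^2=(1+O(\kappa\xi))\,\tau g_k^TA_\tau g_k .
\]
So Assumption 3 holds when $\kappa\xi$ is small. Also \eqref{rec} holds with $\|e_k\|\le2\kappa\xi\|g_k\|$. Choose $\xi=\eps'e^{-C\ell^4}/N$ with $C$ large. By induction, Theorem~\ref{thm:stable} gives $\|g_k\|\le12\kappa^p\|g_0\|$ for $k\le N$. Theorem~\ref{thm:main} then gives $\|g_N\|\le2\eps'\|g_0\|$, which implies $\|w_N-w_*\|\le\eps\|w_0-w_*\|$. The total cost is $O\bigl(Nn(\ell^4+\log(n/(\eps\delta)))\bigr)$. \qed

\subsection*{G. Proof of Theorem \ref{thm:barrier}}
(a) Scale so that $L=1$, and take $A=\mathrm{diag}(\mu,1)$. Let $u_k$ now denote the squared ratio of the first coordinate of $g_k$ to the second. Both $\BL_k$ and $\BS_k$ are continuous functions of $u_{k-1}$, and $\BL_k=B(u_{k-1})$ with $B(u)=(1+u)/(1+\mu u)$. For $1<\eta_k<1/\mu$, the recursion $u_{k+1}=u_k(1-\mu\eta_k)^2/(\eta_k-1)^2$ is equivalent to
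\begin{equation}\label{back}
\eta_k=B\bigl(\sqrt{u_k/u_{k+1}}\bigr).
\end{equation}
We solve it backwards. Let $u_-=1/c_+-1$ and $u_+=16/(c_-^2u_-)\ge u_-$, and assume $\kappa\ge u_+$ and $\kappa>U$. If $u_k,u_{k+1}\in[u_-,u_+]$, the right side of \eqref{back} lies between $1$ and $2\sqrt{u_+/u_-}=U$. At $u_{k-1}=u_-$ the rule returns at most $c_+(1+u_-)=1$. At $u_{k-1}=u_+$ it returns at least $c_-u_+/2=U$. So some $u_{k-1}\in[u_-,u_+]$ satisfies \eqref{back}.

This gives orbits in $[u_-,u_+]$ of every finite length, and an infinite one by compactness. Define $\eta_0$ by \eqref{back}. All steps are at most $U$, and the first coordinate of $g_0$ has absolute value at least $\sqrt{1-c_+}\|g_0\|$. That coordinate gives the bound.

(b) We use the fixed-point argument that produces saturated equilibria of replicator dynamics \cite{hofbauer}. Let $C_T$ be the Chebyshev polynomial of degree $T$. Let $\lambda_0,\dots,\lambda_T$ be its extreme points, transferred to $[\mu,L]$, and take $A=\mathrm{diag}(\lambda_i)$. By alternation, every polynomial $\pi$ of degree at most $T$ with $\pi(0)=1$ satisfies
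\[
\max_i|\pi(\lambda_i)|\ge\beta:=1/C_T\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)\ge e^{-2T^2/(\kappa-1)} .
\]
Let $J\subset(0,\infty)$ be a compact interval that contains all values of the $\Psi_k$. Take a positive probability vector $x$, the gradient $g_0=(\sqrt{x_i})_i$ and a step $\eta_0\in J$. A step annihilates at most one coordinate. So $\eta_1,\dots,\eta_T$ are defined, and they depend continuously on $(x,\eta_0)$. Put $\pi(\lambda)=\prod_{k<T}(1-\eta_k\lambda)$. For $\delta>0$ consider the map
\[
(x,\eta_0)\mapsto\Bigl(\bigl((x_i\pi(\lambda_i)^2+\delta)/\Lambda\bigr)_i,\ \eta_T\Bigr),
\]
where $\Lambda$ is the normalizing constant. The numbers $\pi(\lambda_i)$ are uniformly bounded. So for some $\delta'>0$ the map sends $\{x:\min_ix_i\ge\delta'\}\times J$ into itself, and Brouwer's theorem gives a fixed point. There $x_i(\Lambda-\pi(\lambda_i)^2)=\delta$ for all $i$, which forces $\Lambda\ge\beta^2$.

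Let $\delta\to0$ along a convergent subsequence. In the limit $\eta_T=\eta_0$, and $\pi(\lambda_i)^2=\Lambda\ge\beta^2$ whenever $x_i>0$. No gradient vanishes, so the limiting steps obey the rule by continuity. The steps then repeat with period $T$, and each period multiplies the gradient norm by $\sqrt\Lambda\ge\beta$. \qed

\subsection*{H. Proof of Theorem \ref{thm:krylov}}
Let $E=\bigcup_j[a_j,b_j]$. We use the Ahlfors function of $E$ \cite{pommerenke},
\[
\Phi(z)=\frac{F(z)-1}{F(z)+1},\qquad F(z)=\exp\Bigl(\frac12\int_E\frac{dt}{t-z}\Bigr).
\]
Off $E$, the exponent has imaginary part in $(-\pi/2,\pi/2)$. Hence $\Phi$ is analytic there, with $|\Phi|<1$ and $\Phi(\infty)=0$. Also $F(0)=\sqrt K$.

Let $R$ be a polynomial of degree at most $N$ with $R(0)=1$. Then $R\Phi^N$ is analytic at infinity, and the maximum principle gives $\Phi(0)^N\le\max_E|R|$. By the minimax theorem, a single probability measure $\nu$ on $E$ satisfies $\int R^2d\nu\ge\Phi(0)^{2N}$ for all such real $R$. Only finitely many moments of $\nu$ matter, so we may take $\nu$ finitely supported. Let its atoms be the eigenvalues of a diagonal matrix $A$, and let its weights be the squared coordinates of $g_0$. Every $w$ in the statement has $\nabla P(w)=R(A)g_0$ for some such $R$. \qed

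\end{document}
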